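# HEAD, SCORE, AND PAYLOAD LAWS FOR THE ROBUST CAPACITY OF ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust alternating capacity counts the threshold transitions of a localized attention response that survive all head gains in $[1-\delta,1+\delta]$. Its score-bounded laws were known for a scalar value payload, in part of the parameter space. For one layer and small $\delta$, we determine the scalar-payload Euclidean capacity up to absolute constants for every head count $H\ge2$ and score budget $x\ge1$. We then show that payload dimension is a further resource. Under the spectral norm, a $d$-dimensional payload multiplies capacity by at most $O(d)$. For $H\ge4$ this factor is attained whenever $d^2\log(e+x/(H\log(1/\delta)))\le\delta^{\gamma-1}$, with $\gamma\in(0,1)$ fixed. The gain eventually stops: the supremum over all head counts, dimensions, and norms is $(\frac12+o(1))x/\sqrt\delta$ as $\delta\downarrow0$. In particular, the exponent $1/2$ in the known fixed-norm separation is optimal. For $H\ge4$ and $x\ge1$, our bounds determine the capacity for every $d$ within a factor $O(\log(1/\delta))$.

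## 1 INTRODUCTION

*Under a score budget, the number of gain-stable decisions can grow linearly with the dimension of the value payload, up to a ceiling that holds for all norms.*

Anonymous (2026), cited below as RDC, introduced robust alternating capacity for one attention layer. Write $D=\log(1/\delta)$, and let $x$ be the score-slope bound times the path length. RDC proves that unrestricted scores give capacity $\Theta(HD/\delta)$. For a scalar payload and Euclidean output, it finds the score-dependent order in three regions:

- $x\le1$;
- $H\le D$ and $x\le HD$;
- large $x$ with $H$ fixed.

It also exhibits a non-Euclidean norm with $\Omega(\delta^{-1/2}/(D\log^2D))$ transitions at constant $H$ and $x$. Its upper bound for general norms at those parameters is $O(1/\delta)$.

We ask how far these bounds can be improved. We first fill in the scalar-payload law for all $H\ge2$ and $x\ge1$. The square-root growth $\sqrt{HxD}$ ends at $H\asymp xD$, and additional heads then change capacity by at most a constant factor. At high scores, the capacity per head is determined up to constants by $\delta$ and $x/H$.

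We next allow a payload in $\mathbb R^d$. This is the general interface of RDC, with Euclidean norms on both sides. With four heads, $x=1$, and small $\delta$, the capacity has order

$$
\frac{D}{\log D}\quad(d=1),\qquad
\frac{dD}{\log D}\quad(d\le\delta^{-0.49}),\qquad
\delta^{-1/2}\quad(d\ge\delta^{-1/2}).
$$

Polynomial growth in $1/\delta$ therefore needs no specially designed norm. Moreover, no norm exceeds the last rate.

The upper bounds count zeros of a determinant on one partition shared by all heads. The lower bounds place many channels just below the threshold and let them cross it in turn.

## 2 Vector Payloads and Robust Capacity

Rescale the query path so that source-relative score slopes lie in $[-1,1]$ and the path has length $x$. The source weight of head $h$ is $w_h=1/Q_h$, where $Q_h$ is a finite positive exponential sum with exponents in $[-1,1]$. With gains $t\in[1-\delta,1+\delta]^H$, the response to a payload change is

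$$
T_t(z)=\sum_{h=1}^H t_hw_h(z)B_h .
$$

Normalize the threshold to one. A point is *active* if $\|T_t(z)\|>1$ for all $t$, and *inactive* if $\|T_t(z)\|\le1$ for all $t$. Ordered witnesses $z_0<\dots<z_K$ with alternating labels give $K$ transitions.

Let $\mathcal C_d=\mathcal C_d(H,x,\delta)$ be the supremum of $K$ when the $B_h$ are real matrices with $d$ columns and the norm is spectral. Thus $\mathcal C_1$ is the Euclidean capacity of RDC. Let $\mathcal C_{\rm all}\ge\mathcal C_d$ allow the $B_h$ to lie in any finite-dimensional normed space. Capacity is nondecreasing in $H$, $x$, and $d$.

Throughout, $x\ge1$, $\delta$ is below a small absolute constant, and

$$
D=\log(1/\delta),\qquad G=\log\left(e+\frac{x}{HD}\right).
$$

The symbols $\lesssim$ and $\asymp$ hide absolute constants. A subscript $\gamma$ allows these constants, and the upper limit on $\delta$, to depend on $\gamma$.

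**Results used from RDC.** We use three facts.

1. $\mathcal C_{\rm all}\lesssim HD/\delta$ (its Theorem 3).
2. Two scalar heads attain $\Omega(D/\log(e+D/x))$ for $1\le x\le2D$. They attain $\Omega(g[1+\log(D/(\delta g))])$ at $x=8D(e^g-1)$ for $1\le g\le D/\delta$ (its Theorems 5 and 6 and equation (15)). We need this only for $H\in\{2,3\}$.
3. Positive exponential sums with positive constant terms can be realized as the denominators of a finite causal attention layer, preserving slopes and strict witness inequalities (its Appendix A).

For a vector payload, the value map in the third fact copies $d$ coordinates and the output projection applies $B_h$. Our constructions have finitely many witnesses and strict inequalities. We may therefore use as a denominator the Laplace transform of any nonzero finite positive measure on $[-1,1]$, since we can discretize it and add a small constant.

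## 3 The Scalar-Payload Law for All Head Counts

Define

$$
\Lambda=\begin{cases}
D/\log\big(e+D/(Hx)\big),& x<D/H,\\
xD,& x<H/D,\\
\sqrt{HxD},&\max\{D/H,H/D\}\le x\le HD,\\
HG\log\big(1+D/(\delta G)\big),&x>HD.
\end{cases}\tag{1}
$$

**Theorem 1** (Scalar-payload capacity). *For all $H\ge2$ and $x\ge1$, $\mathcal C_1\asymp\Lambda$.*

RDC proves the first line, the third for $H\le D$, and the fourth for fixed $H$. The remaining matching laws are new. For $G\ge D/\delta$, the fourth line has the unrestricted order $HD/\delta$.

**One partition for all heads.** The high-score argument of RDC selects a run on which the set of significant heads is fixed, losing powers of $H$. We instead mark $O(H)$ points in total and use cells whose lengths grow with distance from the marks. There are $O(HG)$ cells. After small heads are frozen, these cells share a logarithmic variation budget of $O(HD)$. Appendices A and B give the upper bound, and Appendices C and D give the constructions.

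## 4 Payload Dimension Multiplies Capacity

**Theorem 2** (Payload law). *For all $H\ge2$, $x\ge1$, and $d\ge1$, $\mathcal C_d\lesssim d\Lambda$. If also $H\ge4$, $0<\gamma<1$, and $d^2G\le\delta^{\gamma-1}$, then*

$$
\mathcal C_d\asymp_\gamma d\Lambda .
$$

*Diagonal head maps attain the lower bound.*

**Interlacing channels.** A *channel* is a combination $f=\sum_h\alpha_hw_h$. Its *mass* is $\sum_h|\alpha_h|w_h$.

**Lemma 3** (Channel certificate). *Take $H$ heads, one with $w\equiv1$, and channels $f_1,\dots,f_k$ with $k\le d$. Suppose that at each of $K+1$ ordered points, all $|f_i|\le1$ and all masses are at most some $U\ge1$, which may depend on the point. If $\max_if_i$ is alternately above $2\delta U$ and below $-2\delta U$, then $\mathcal C_d\ge K$.*

*Proof.* Use the response $\operatorname{diag}(1+f_i)$, padded by zeros. Gains move each entry by at most $2\delta U$. At a point of the first kind, some entry stays above one. At a point of the second kind, entry $i$ stays in $(1+2f_i,1)\subset(-1,1)$. □

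We build $k$ channels from the same heads, with interlaced maxima. This multiplies the transition count by $k$ and divides the margin by $k^2$. When witness lists on disjoint windows are joined, we drop a witness wherever a label repeats, so their counts add.

## 5 The Ceiling over All Dimensions and Norms

**Theorem 4** (Saturation).

*(a) As $\delta\downarrow0$, uniformly in $x\ge1$, both $\sup_H\mathcal C_{\rm all}$ and $\sup_{H,d}\mathcal C_d$ equal $(\frac12+o(1))x/\sqrt\delta$.*

*(b) If $H\ge4$, $1\le x\le H$, and $d\ge\delta^{-1/2}$, then $\mathcal C_d\asymp\mathcal C_{\rm all}\asymp x/\sqrt\delta$.*

*(c) If $H\ge4$, $0<\gamma<1$, $\delta^{-\gamma}\le G\le D/\delta$, and $d\ge\sqrt{D/(\delta G)}$, then*

$$
\mathcal C_d\asymp_\gamma\mathcal C_{\rm all}\asymp_\gamma H\sqrt{DG/\delta}.
$$

*(d) For all $H\ge4$, $x\ge1$, and $d\ge1$,*

$$
\Psi\lesssim\mathcal C_d\lesssim D\Psi,\qquad
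\Psi=\min\{x,H\}\,\min\left\{dG,\sqrt{G/\delta},1/\delta\right\}.
$$

**Convexity limits the spacing.** Between two nearby inactive points, every source weight is close to its chord, with an error quadratic in their distance. If the gains can absorb this error, convexity of the norm excludes an active point between them. This gives the upper bound in (a). It shows that the fixed-norm example of RDC is optimal up to its logarithmic factor. Appendix E proves Theorem 4.

## 6 Related Work

**Robust capacity.** The model is due to RDC, as are several tools that we adapt. These are tilted zero counting, polynomial approximation within the gain box, graded partitions, partial fractions in a ratio of exponential sums, and Mellin representations with a gamma-ratio estimate. We add a partition uniform in $H$, localization by cancellation, a Poisson-kernel denominator, and the analysis of vector payloads.

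**Heads and value dimension.** For parity, Rajaraman et al. (2026), Hsu (2026), and Hsu & Xu (2026) prove head lower bounds that hold at every value dimension. Their readouts are linear, rational, or polynomial. A spectral-norm threshold is governed by a determinant whose degree grows with $d$, so Theorem 2 is consistent with their head–degree tradeoffs.

**Oscillation and convex approximation.** Telgarsky (2016) uses crossings along lines to separate network depths. Reducing singular-value crossings to an algebraic root problem is standard in control theory (Boyd et al., 1989). The scale $\delta^{-1/2}$ is familiar from polygonal approximation of convex sets (Dudley, 1974). Our partition is a truncated Whitney decomposition (Stein, 1970).

## 7 Conclusion

Together with the $x\le1$ results of RDC, Theorem 1 gives the order of scalar-payload Euclidean capacity for all $H\ge2$ and all score budgets at small $\delta$. For vector payloads and $H\ge4$, we obtain matching orders in the ranges of Theorems 2 and 4(b,c). Elsewhere a gap of at most $O(D)$ remains, including near the dimension at which saturation begins. We do not determine the vector-payload law for two or three heads.

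## A Local Transition Counts

Put $\phi_h=\log Q_h$. At any point $q$, the normalized terms of $Q_h(q)$ define a random exponent $\lambda\in[-1,1]$ with

$$
E_h(\zeta):=Q_h(q+\zeta)/Q_h(q)=\mathbb E e^{\lambda\zeta}.
$$

Hence $\phi_h$ is convex, $|\phi_h'|\le1$, and $\int_{\mathbb R}\phi_h''\le2$. If $q$ is inactive, subtracting the responses at gains $1\pm\delta c_h$ gives

$$
\Big\|\sum_hc_hw_h(q)B_h\Big\|\le1/\delta\qquad(c_h\in[-1,1]).\tag{2}
$$

For the spectral norm and complex $|c_h|\le1$, the bound is $2/\delta$.

Let $I$ be an interval of length $s$, and let $I^*$ extend it by $2s$ on each side. Put $v_h=\operatorname{osc}_{I^*}\phi_h$, $v=\max_hv_h$, and $V=\sum_hv_h$. Write $K(I)$ for the number of transitions with both witnesses in $I$. It vanishes unless $I$ contains an inactive witness.

**Lemma S1.** *Let $q\in I$ be inactive.*

*(a) For the spectral norm and $R>s$,*

$$
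K(I)\lesssim\frac{d(D+\kappa)}{\log(R/s)},\qquad
\kappa=R\max_h|\phi_h'(q)|+\sum_h\kappa_h,
$$

*where $\kappa_h=\max_\pm[\phi_h(q\pm R)-\phi_h(q)\mp R\phi_h'(q)]\ge0$.*

*(b) For the spectral norm, if $v\le1/8$ then $K(I)\le2d\lceil\log_2(1+12v/\delta)\rceil$.*

*(c) For any norm, if all $Q_h''/Q_h\le\beta^2$ on $I$, then $K(I)\le2+2\beta s/y_\delta$. Here $y_\delta=(4+o(1))\sqrt\delta$ is the positive root of $y^2e^y=16\delta/(1+\delta)$.*

*Proof.* (a) Put $\widetilde E_h=e^{-\phi_h'(q)\zeta}E_h$ and $P=\prod_h\widetilde E_h$. Positivity and convexity give $|\widetilde E_h|\le e^{\kappa_h}$ on $|\zeta|\le R$. With $T$ the unit-gain response,

$$
N(\zeta):=P(\zeta)T(q+\zeta)=\sum_h e^{-\phi_h'(q)\zeta}\Big(\prod_{l\ne h}\widetilde E_l(\zeta)\Big)w_h(q)B_h
$$

is entire. By (2), $\|N\|\le2e^\kappa/\delta$ on the disk. Therefore $F=\det(P^2\mathrm{Id}-N^{\mathsf T}N)$ satisfies $|F|\le(5e^{2\kappa}/\delta^2)^d$ there.

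The common gain $1+\delta$ gives $F(0)\ge(1-(1+\delta)^{-2})^d\ge\delta^d$. Each transition encloses a point where $\|T\|=1$, which gives a zero of $F$ in $|\zeta|\le s$. Jensen's formula proves (a).

(b) Take $R=2s$. Convexity gives $R|\phi_h'(q)|\le v$. For $|\zeta|\le R$ we have $|e^{\lambda\zeta}-1-\lambda\zeta|\le2(\cosh\lambda R-1)$, so

$$
|E_h(\zeta)-1|\le v+2(e^v-1)\le4v\le\tfrac12.
$$

Thus $|1/E_h-1|\le8v$. By Cauchy's estimates, the degree-$n$ Taylor polynomial $p_h$ of $w_h$ at $q$ has relative error at most $12v2^{-n}$ on $I$. For $n=\lceil\log_2(1+12v/\delta)\rceil$, this error is at most $\delta$.

The polynomial $X=\sum_hp_hB_h$ therefore has norm above one at active witnesses and at most one at inactive witnesses. For $\theta$ slightly above one, each transition gives a distinct zero of $\det(\theta^2\mathrm{Id}-X^{\mathsf T}X)$. This polynomial has degree at most $2dn$ and is nonzero at $q$.

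(c) We have $w_h'/w_h=-\mathbb E\lambda$ and $w_h''/w_h=2(\mathbb E\lambda)^2-\mathbb E\lambda^2$. Hence $|w_h'|\le\beta w_h$ and $|w_h''|\le\beta^2w_h$ on $I$.

Let an active $p$ lie between inactive points $q_-<q_+$, and put $y=\beta(q_+-q_-)$. The value $\bar w_h$ of the chord at $p$ satisfies $|\bar w_h/w_h(p)-1|\le y^2e^y/8$. If $y\le y_\delta$, this ratio lies in $[\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}]$. There are then admissible gains with $t_hw_h(p)=t_h'\bar w_h$ for every $h$.

This makes $T_t(p)$ a convex combination of $T_{t'}(q_-)$ and $T_{t'}(q_+)$, a contradiction. So $I$ contains at most $1+\beta s/y_\delta$ inactive witnesses, and each meets at most two transitions. □

Apply (b) on subintervals of length at most $1/40$, and apply (c) with $\beta=1$. This gives

$$
K(I)\lesssim d(1+s)D\ \ \text{(spectral)},\qquad
K(I)\lesssim1+s/\sqrt\delta\ \ \text{(any norm)}.\tag{3}
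$$

In the same two settings,

$$
K(I)\lesssim d\,[1+V+\log(1+V/\delta)],\qquad
K(I)\lesssim1+\frac{V+\sqrt V}{\sqrt\delta}.\tag{4}
$$

For the first bound in (4), use (b) when $V\le1/8$. Otherwise use (a) with $R=2s$, for which $\kappa\le3V$. For the second, $\mathbb E\cosh(s\lambda)\le e^V$ at every point of $I$. Convexity of $u\mapsto\cosh\sqrt u$ then permits $\beta s=\operatorname{arcosh}(e^V)\lesssim V+\sqrt V$ in (c).

## B Upper Bounds Uniform in the Head Count

**The first three regimes.** For $x<D/H$, apply Lemma S1(a) to the whole path with $R=ex+D/H$. Since $\kappa_h\le2R$, we have $\kappa\lesssim D$ and $K\lesssim d\Lambda$. For $x<H/D$, use (3).

In the third regime, take $M$ equal cells of length $s$ and $R=2s$. Then $\kappa\le2s(1+\int_{I^*}\sum_h\phi_h'')$. The enlarged cells have bounded overlap, so

$$
K\lesssim d(MD+Hx/M+x).
$$

Choose $M=\lceil\sqrt{Hx/D}\rceil$. Since $D/H\le x\le HD$, this gives $K\lesssim d\sqrt{HxD}$.

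**Marks.** The rest of the argument applies to every $x$. Take the path to be $[0,x]$ and put $a_h=\|B_h\|w_h$, a unimodal function on $\mathbb R$. Mark $0$ and the finite endpoints of the intervals $\{a_h>\delta^2\}$ and $\{a_h>1/\delta\}$.

The functions $\min\{a_h,\delta^2\}$ have combined total variation at most $2H\delta^2$. Choose at most $16H\delta$ *cuts* that divide the line into pieces of combined variation at most $\delta/8$. Mark these too. The set $\Sigma$ of marks has at most $7H$ elements.

**Cells.** Put $r(z)=\max\{D,\operatorname{dist}(z,\Sigma)\}$. Starting at zero, lay consecutive cells $I=[z,z+s]$ with $s=r(z)/6$ until the path is covered. Because $r$ is $1$-Lipschitz, $3s\le r\le9s$ on $I^*$.

Two consequences follow. If $I^*$ contains a mark, then $s\le D/3$. If $y\in I^*$, then $I\subset[y-r(y),y+r(y)]$ and $s\ge r(y)/9$, so the enlarged cells overlap at most $18$ times.

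For $t\ge D$, the set $\{r\le t\}$ has measure at most $14Ht$. The number of cells therefore satisfies

$$
M\le1+9\int_0^x\frac{dz}{r(z)}
\le1+9\int_D^\infty\frac{\min\{x,14Ht\}}{t^2}\,dt\lesssim HG.
$$

At most $32H\delta$ cells contain a cut, and each has length at most $D/3$. By (3), together they contribute $O(dH)$ transitions for the spectral norm and $O(H)$ for any norm.

**Freezing small heads.** Consider any other cell $I$ containing an inactive witness. For each head with $a_h\le\delta^2$ throughout $I^*$, replace its weight by its value at the left endpoint of $I$. Since $I$ has no cut, every gain response changes by at most $\delta/4$ on $I$.

If $t\in[1-\delta/4,1+\delta/4]^H$, then both $(1\pm\delta/2)t$ are admissible at tolerance $\delta$. Before freezing, $\|T_t\|$ is therefore at most $1-\delta/3$ at inactive witnesses and above $1+\delta/2$ at active ones. After freezing, all labels persist at tolerance $\delta/4$.

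Let $V_I$ be the value of $V$ after freezing. We claim that $\sum_IV_I\lesssim HD$. Fix a head $h$. At most $72$ enlarged cells contain one of its four level marks, and each has $v_h\le5s\le2D$. On any other enlarged cell where $h$ is not frozen, $\delta^2<a_h\le1/\delta$ throughout, because (2) gives the upper inequality at the inactive witness. The function $\log a_h$, truncated to this range, has total variation at most $6D$. Bounded overlap proves the claim.

**Summation.** Apply (4) at tolerance $\delta/4$, and add at most $M$ transitions between cells. Concavity and the monotonicity of $t\mapsto t\log(1+a/t)$ give

$$
\mathcal C_d\lesssim d\,[HG+HD+HG\log(1+D/(\delta G))].
$$

For $1\le G\le D/\delta$, the last term dominates. For $G>D/\delta$, the unrestricted bound of RDC applies. This proves $\mathcal C_d\lesssim d\Lambda$ in every regime.

For any norm, (4) and Cauchy–Schwarz give

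$$
\mathcal C_{\rm all}\lesssim HG+H(D+\sqrt{DG})/\sqrt\delta.\tag{5}
$$

## C Polynomial Packets at Low and Intermediate Scores

The gates of RDC spend path length of order $D$ on each copy of a construction. The packets below decay by cancellation among their heads, which lets them be placed closer together.

**Lemma S2.** *There is an absolute $C_1\ge1$ with the following property. Let $m,n,k$ be positive integers with $k\le d$, let $0<b\le1/2$, and suppose $b^{C_1mn}\ge6k^2\delta$.*

*(a) With $2n+2$ heads and length $10mb$, one obtains $4mnk$ transitions.*

*(b) If $b=1/2$ and $J\ge1$ is an integer, then $J(4n+1)+1$ heads and length $12J(m+D/n)$ give $4Jmnk$ transitions.*

*Proof.* Write $\mathsf T_j$ for the Chebyshev polynomial and $\|\cdot\|_1$ for the sum of absolute coefficients. The recurrence gives $\|\mathsf T_j\|_1\le3^j$. Put

$$
\sigma=\tanh\frac z{4m},\qquad A=\cosh^{4m}\frac z{4m},\qquad
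u=\Big(\frac{b^2}{18}\Big)^m(1-\sigma^2)^m\,\mathsf T_{2m}(\sigma/b).
$$

As a polynomial in $\sigma$, $u$ has degree $4m$ and $\|u\|_1\le1$. For $j\le4m$, the exponential coefficients of $A\sigma^j$ are dominated by those of $A$. Hence $A(1+cu)$ is a valid denominator for $|c|\le1/2$. Also $|u|\le(1-\sigma^2)^m=A^{-1/2}$ on $\mathbb R$.

The window $|\sigma|\le b$ lies in $|z|\le5mb$, and $A\le(4/3)^{2m}$ there. At its $2m+1$ Chebyshev extrema, $u$ alternates in sign with modulus at least $a=(b^2/24)^m$. So $u$ traverses $[a/2,a]$ at least $2m$ times.

*Heads.* Let $\nu=0$ in (a) and $\nu=2n$ in (b), and put $N=2n+\nu$. Use weights $1/[A(1+c_ju)]\le2/A$ with $c_j=j/(2N)$, $0\le j\le N$. For $0\le l\le N$, partial fractions give

$$
\frac{(-u)^l}{\prod_j(1+c_ju)}
=\sum_{j=0}^N\frac{c_j^{N-l}}{\prod_{i\ne j}(c_j-c_i)}\,\frac1{1+c_ju},
$$

with $0^0=1$. The absolute coefficients sum to at most $(4N)^N/N!\le11^N$.

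*Channels.* Put $S(u)=\mathsf T_n(4u/a-3)$ and $\theta_i=-1+(2i-1)/k$ for $1\le i\le k$. Define

$$
g_i(u)=\frac1{2k^2}-(S(u)-\theta_i)^2,\qquad
f_i=\frac{u^\nu g_i(u)}{2\cdot11^NZ\,A\prod_j(1+c_ju)},
$$

where $Z=5(21/a)^{2n}\ge\|g_i\|_1$. Each $f_i$ is a channel of mass at most $1/A$. In case (b), also $|f_i|\le|u|^{2n}\le A^{-n}$ on $\mathbb R$.

As $S$ passes through the points $-1+j/k$, $0\le j\le2k$, the value $\max_ig_i$ alternates between $-1/(2k^2)$ and $1/(2k^2)$. On the window, $S$ traverses $[-1,1]$ at least $2mn$ times with $u\in[a/2,a]$. This gives $4mnk$ sign changes of $\max_if_i$, at points where

$$
|\max_if_i|\ge\frac{(a/2)^\nu}{4k^2\,11^NZ\,(4/3)^{2m}(3/2)^N}\ge\frac{b^{C_1mn}}{k^2}\ge6\delta.
$$

The middle inequality fixes $C_1$, using $a\ge b^{7m}$, $N\le4n$, and $b\le1/2$. Add a constant head and apply Lemma 3 with $U=1$ to obtain (a).

*Copies.* For (b), translate $J$ packets with spacing $\ell=12(m+D/n)$. For $|z|\ge6m$ we have $A\ge16^{-m}e^{|z|}\ge e^{|z|/2}$. Within one window, a packet $j$ places away is at distance at least $j\ell/2$, so its envelope is at least $e^{j\ell/4}$.

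The other packets thus contribute mass at most $2\sum_{j\ge1}e^{-3j}<1$. Their values sum in modulus to at most $2\sum_{j\ge1}\delta^{3j}\le\delta$. Sum corresponding channels and divide by two. The masses are at most one and the margins are at least $5\delta/2$, so Lemma 3 applies. □

**Choosing the parameters.** Assume $H\ge4$ and $d^2\delta\le\delta^\gamma$, and take $k=d$. Put $c=\gamma/(12C_1)$. For small $\delta$, the hypothesis of Lemma S2 holds whenever $mn\log(1/b)\le6cD$.

First set $L_0=\log(e+D/(Hx))$ and $P=\lfloor cD/L_0\rfloor\ge1$. Choose

$$
n=\min\{\lfloor H/4\rfloor,P\},\qquad m=\lfloor P/n\rfloor,\qquad b=\min\{1/2,x/(10m)\}.
$$

Then $P/2\le mn\le P$ and $m\le1+8D/H$, so $\log(1/b)\le6L_0$. Part (a) gives

$$
\mathcal C_d\gtrsim_\gamma dD/L_0.\tag{6}
$$

This settles the first regime of (1).

In the second and third regimes, $\Lambda=DJ_0$ with $J_0=\min\{x,\sqrt{Hx/D}\}\ge1$. Now choose

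$$
P=\lfloor cD\rfloor,\qquad n=\min\{P,\lceil DJ_0/x\rceil\},\qquad m=\lfloor P/n\rfloor,\qquad b=\tfrac12.
$$

Since $1\le DJ_0/x\le D$, we have $n\asymp_\gamma DJ_0/x\le H/J_0$. Each packet in (b) therefore uses $O(H/J_0)$ heads and length $O_\gamma(x/J_0)$. For a small $c'=c'(\gamma)$, $J=\lfloor c'J_0\rfloor$ packets fit. If $J\ge1$, they give $\Omega_\gamma(dDJ_0)$ transitions. Otherwise $J_0=O_\gamma(1)$ and (6) suffices.

This proves the lower bound of Theorem 2 for $x\le HD$. Monotonicity extends it to $x\le20HD$.

## D Poisson Packets at High Scores

**Lemma S3.** *There is an absolute $c_0>0$ such that, if $H\ge4$, $x\ge20HD$, and the integer $1\le k\le d$ satisfies $k^2\delta\le c_0$, then*

$$
\mathcal C_d\gtrsim kHG\log\left(1+\frac{\log(1/(k^2\delta))}{k^2\delta G}\right).\tag{7}
$$

*Proof.* Put $\epsilon=12k^2\delta$, $E=\log(1/\epsilon)$, and $g=\log(x/(7HD))$. Then $g\ge1$ and $g\asymp G$. Set

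$$
\alpha=\min\{1,E/g\},\quad Y=\alpha/\epsilon,\quad
\omega=\tfrac1{10}\log(1+Y),\quad \xi=(1+\omega/\alpha)e^{\pi\omega/2}.
$$

Choose $0<\rho\le\epsilon$ with $2\rho/(1+\rho^2)=\epsilon$. Since $\log(1+Y)\le Y/\sqrt{1+Y}$, small $c_0$ gives

$$
\rho\xi\le(\epsilon+\omega/Y)\sqrt{1+Y}\le\sqrt{2\epsilon}+\tfrac1{10}\le\tfrac13.
$$

*Positive denominators.* For $z>0$, the Poisson series gives

$$
Q_\theta^\circ(z):=\frac{(1-\rho^2)z^{-\alpha}}{1+\rho^2+2\rho\cos(\omega\log z-\theta)}
=\sum_{j\in\mathbb Z}(-\rho)^{|j|}e^{\mathrm ij\theta}z^{-\alpha-\mathrm ij\omega}.
$$

Euler's product implies

$$
\frac{\Gamma(\alpha)^2}{|\Gamma(\alpha+\mathrm iy)|^2}
=\prod_{l\ge0}\Big(1+\frac{y^2}{(l+\alpha)^2}\Big)
\le\Big(1+\frac{y^2}{\alpha^2}\Big)\frac{\sinh\pi y}{\pi y}.
$$

Hence $\Gamma(\alpha)/|\Gamma(\alpha+\mathrm ij\omega)|\le\xi^{|j|}$. Apply $z^{-s}=\Gamma(s)^{-1}\int_0^\infty e^{-pz}p^{s-1}dp$ to each term. Because $\sum_{j\ne0}(\rho\xi)^{|j|}\le1$, $Q_\theta^\circ$ is the Laplace transform of a real density between $0$ and $2p^{\alpha-1}/\Gamma(\alpha)$.

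Take the core $[z_0,z_1]=[2D,2De^g]$. Restricting the density to $p\le1$ changes $Q_\theta^\circ$ by at most $2e^{-z}/z$. As $Q_\theta^\circ\ge z^{-\alpha}/2$, the relative error on the core is at most $4\delta^2$.

Rescale the denominator so that the untruncated weight is

$$
w_\theta^\circ=U\,[1+\epsilon\cos(\omega\log z-\theta)],\qquad U=(z/z_0)^\alpha.
$$

On the core, $1\le U\le1/\epsilon\le1/\delta$. Add $\delta^3(e^{z_0-z}+e^{z-z_1})$ to the rescaled, truncated denominator. The resulting head is valid. Its weight is $(1+O(\delta^2))w_\theta^\circ$ on the core and at most $\delta^{-3}e^{-t}$ at distance $t$ from it.

*Channels.* Use three heads, $\theta\in\{0,2\pi/3,4\pi/3\}$. Give channel $i$ the coefficients $\frac16\cos(2\pi i/k-\theta)-\frac1{12}\cos^2(\pi/2k)$. With ideal weights, its mass is at most $3U/4$ and its value is

$$
f_i^\circ=\frac{\epsilon U}4\left[\cos\Big(\omega\log z-\frac{2\pi i}k\Big)-\cos^2\frac\pi{2k}\right].
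$$

Thus $|f_i^\circ|\le1/2$. At successive points with $\omega\log z\in(\pi/k)\mathbb Z$, $\max_if_i^\circ$ alternates in sign with modulus $\frac14\epsilon U\sin^2(\pi/2k)\ge3\delta U$. There are at least $k\omega g/\pi-2$ sign changes.

Translate $J=\lfloor(H-1)/3\rfloor$ copies with gaps $5D$, and sum corresponding channels. The total length is at most $7JDe^g\le x$. On each core, the other copies have total mass $O(\delta^2)$. All errors are $O(\delta^2U)$, so Lemma 3 applies after adding a constant head.

Finally, $\omega g\ge E/10$. This is immediate for $g\le E$, and for $g>E$ it follows from monotonicity of $g\log(1+E/(g\epsilon))$. Small $c_0$ therefore absorbs the loss of two transitions per core. Also $\log(1+Y)\ge\frac12\log(1+E/(g\epsilon))$. These estimates give (7). □

**Completing Theorem 2.** For $x\ge20HD$, take $k=d$. The hypothesis $d^2\delta G\le\delta^\gamma$ makes (7) at least a constant times $\gamma dHGD$, whereas $\Lambda\lesssim HGD$. □

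**Completing Theorem 1.** For $H\ge4$ and $x\le20HD$, use Appendix C with $d=1$ and $\gamma=1/2$. For larger $x$, (7) with $k=1$ gives $\Lambda$. For $H\in\{2,3\}$, use the two-head bounds quoted in Section 2 and monotonicity in $x$. □

## E Proof of the Saturation Theorem

When $k\asymp\delta^{-1/2}$, interference between packets at constant spacing can exceed the margin. We cancel it to first order at every peak.

**Lemma S4.** *For $H\ge4$, $\mathcal C_d\gtrsim\min\{x,H\}\min\{d,\delta^{-1/2}\}$.*

*Proof.* Put $\sigma=\tanh z$ and $\eta=\operatorname{sech}z/(1-\sigma^2/4)$. The three weights $1/(\cosh z+c\sinh z)$, $c\in\{0,\pm\frac12\}$, span all functions $\eta\,p(\sigma)$ with $\deg p\le2$. These weights and their first two derivatives are $O(e^{-|z|})$. On the window $|\sigma|\le1/4$, which has length below one, $\eta\ge1/2$.

Take $J$ translates spaced by a large absolute constant $\ell$, with local functions $\sigma_j,\eta_j$. For $|\theta|\le1/4$ and $a_j,b_j\in[-1,1]$, put

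$$
F_\theta=\sum_{j=1}^J\eta_j\,[-(\sigma_j-\theta)^2+a_j+b_j(\sigma_j-\theta)].
$$

Its mass is $O(1)$. On window $j$,

$$
F_\theta/\eta_j=-(\sigma_j-\theta)^2+a_j+b_j(\sigma_j-\theta)+r_j(\sigma_j),
$$

where $r_j$ collects the other packets and $\|r_j\|_{C^2}=O(e^{-\ell})$. Choose $\ell$ so that this norm is at most one.

The affine map $(a_j,b_j)_j\mapsto(-r_j(\theta),-r_j'(\theta))_j$ preserves $[-1,1]^{2J}$, so it has a fixed point. For these coefficients, $F_\theta/\eta_j$ and its derivative vanish at $\sigma_j=\theta$, and its second derivative in $\sigma_j$ is at most $-1$. Hence, on every window,

$$
F_\theta=0\ \text{ at }\sigma_j=\theta,\qquad F_\theta\le-(\sigma_j-\theta)^2/4.
$$

Let $\theta_1,\dots,\theta_k$ be the midpoints of $k$ equal subintervals of $[-\frac14,\frac14]$. Using a constant head, set $f_i=c_1(F_{\theta_i}+1/(128k^2))$, with $c_1>0$ absolute and small enough that all masses are at most one. Then $\max_if_i$ is at least $c_1/(128k^2)$ at the midpoints, and at most $-c_1/(128k^2)$ at the endpoints of the subintervals.

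Lemma 3 gives $2Jk$ transitions whenever $k\le d$ and $k^2<c_1/(256\delta)$. The construction uses $3J+1$ heads and length at most $(J-1)\ell+1$, so we may take $J\asymp\min\{x,H\}$. □

**Part (a).** Lemma S1(c) with $\beta=1$ gives the upper bound. For the lower bound, give each weight $\operatorname{sech}(z-j\ell)$ its own diagonal entry, with centers covering the path. The perturbed norm is at least $1-\delta$ at centers and at most $(1+\delta)\operatorname{sech}(\ell/2)$ at midpoints. A threshold separates these levels whenever

$$
\ell>2\operatorname{arcosh}\frac{1+\delta}{1-\delta}=(4+o(1))\sqrt\delta.
$$

This gives $\lfloor2x/\ell\rfloor$ transitions.

**Part (b).** Combine Lemma S4 with (3).

**Part (c).** For small $\delta$ we have $D\le G\le D/\delta$, so (5) is $O(H\sqrt{DG/\delta})$. For the lower bound take $k=\lfloor\sqrt{D/(\delta G)}\rfloor\ge1$. Then $k^2\delta G\le D$ and $k^2\delta\le D\delta^\gamma\le\delta^{\gamma/2}$. The outer logarithm in (7) is at least $\log(1+\gamma/2)$, which gives the claimed order.

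**Part (d).** For $x\le H$, the upper bound follows from (3). For $x>H$, combine three bounds: $d\Lambda\lesssim dHGD$, the unrestricted bound $O(HD/\delta)$, and (5), which is $O(DH\sqrt{G/\delta})$ when $G\le1/\delta$.

For the lower bound, Lemma S4 suffices when $x\le20HD$, since then $G=O(1)$. Suppose $x>20HD$. If $G\le c_0/\delta$, apply (7) with $k=\min\{d,\lfloor\sqrt{c_0/(\delta G)}\rfloor\}$ to obtain $\Omega(kHG)=\Omega(\Psi)$. If $G>c_0/\delta$, then $k=1$ gives $\Omega(H/\delta)=\Omega(\Psi)$. □
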